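# Game of Coding with an Unknown Number of Honest Nodes: Full Liveness and the Price of Not Knowing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding, a data collector (DC) estimates a number from noisy reports, most of which may come from a rational adversary. Akbari Nodehi, Cadambe and Maddah-Ali proved that a range test followed by the midrange is Sybil resistant. Their threshold is tuned to the number $\ell$ of honest nodes, and they found that unexpected honest nodes can make the DC worse off. We ask what a DC can achieve if it knows nothing about $\ell$. We (i) construct, for every bounded symmetric noise and every adversarial utility, one Sybil-resistant decoder that accepts with probability one at equilibrium for all $\ell$, so that honest nodes never hurt; (ii) prove that, for the utilities $\log\mathsf{MSE}+\gamma\log\mathsf{PA}$ and log-concave noise, its error is within an absolute constant of the optimum, even over decoders that know $\ell$; and (iii) find sharp constants for uniform noise. For large $\ell$, ignorance of $\ell$ costs nothing when $\gamma\ge1$, and costs a factor tending to exactly $4$ as $\gamma\to0$. For $\gamma\le 1$, a fully live decoder that does not know $\ell$ has asymptotic error at least $3.9$ times smaller than every threshold decoder that does.

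## I. Introduction

Error correction normally needs an honest majority. The game of coding [2] replaces this assumption with an incentive. The adversary wants a large estimation error, but it benefits only when the DC accepts the reports. The DC commits to a decoder, and the adversary best responds.

The work [1] studies this game with $\ell$ honest and $t$ adversarial nodes. Its decoder accepts if the range of the reports is at most a threshold, and then outputs their midrange. The equilibrium does not depend on $t\ge1$, which is the Sybil resistance property. It does depend on $\ell$, and here [1] finds a paradox: a DC that prepares for the fewest honest nodes can lose utility when more are present. Utility pairs for which this cannot happen are called *proper*, and [1] offers a test for properness.

In an open system, $\ell$ is hard to know, because a Sybil node can imitate an honest node perfectly. We therefore study three questions.

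1. **Is the paradox inherent?** It is not. At a fixed level of adversarial utility, more acceptance goes with less error, and the DC likes both. The DC should therefore buy liveness, and it can pay with error, by adding noise to its output when the reports are consistent. If this *premium* decreases with the number of distinct reports, the adversary has no reason to inflate that number.
2. **How much can unknown honest nodes help?** The achievable error is governed by the distance from the most extreme honest noise to the edge of its support. One decoder attains this order for all $\ell$ at once.
3. **What is knowledge of $\ell$ worth?** For uniform noise, it is worth nothing against an adversary that values acceptance enough. It is worth a factor of $4$ against one that hardly values acceptance.

Later work on the game treats unknown adversarial utilities [3], [4], vector-valued outputs [5], iterative learning [6] and input-dependent attacks [7]; see also the survey [8]. To our knowledge, none of it adapts to an unknown $\ell$ or removes the paradox.

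Several of our ingredients have precedents. Lemma 1 is the Sybil reduction of [1]. Server-side noise replaces money in [9], where it serves as a penalty. An adversary can overstate $\ell$ but cannot remove honest reports, as in mechanism design with partial verification [10]. Making extra identities unprofitable is the aim of false-name-proof design [11]. Our converses are two-point arguments, and Theorem 2(b) resembles the constrained risk inequality of [12]. Extreme order statistics also govern estimation under heavy one-sided contamination [13].

Section II gives the model and Section III states the results. Sections IV–VIII prove the theorems, and the appendices prove the auxiliary lemmas.

### A. Main Contributions of This Paper

- We give a decoder for which every utility pair is proper, for every noise law allowed in [1] (Theorem 1 and Corollary 1).
- We prove a converse for randomized decoders with general acceptance rules and estimators (Theorem 2).
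- For uniform noise, we find the optimal constants, with and without knowledge of $\ell$, for all $\gamma\ge1$ and as $\gamma\to0$ (Theorems 3 and 4). For fixed $\gamma<1$, we determine the constant for unknown $\ell$ only within a factor $1.52$.
- We quantify the loss of threshold decoders (Theorem 5).

### B. Notation

Random variables are bold. For a list $\underline y$, let $R(\underline y)=\max\underline y-\min\underline y$ and $\mathrm{mid}(\underline y)=(\max\underline y+\min\underline y)/2$, and let $d(\underline y)$ be the number of distinct entries. We write $\mathbb E[\mathbf x;\mathcal E]=\mathbb E[\mathbf x\,1_{\mathcal E}]$ and $x_+=\max\{x,0\}$. Throughout, $\boldsymbol\xi$ is an independent uniform sign and $\boldsymbol\zeta$ is exponential with mean $1$.

## II. Problem Formulation

The nodes are as in [1]. Each of $\ell\ge1$ honest nodes reports $\mathbf u+\mathbf n_h$. The noises $\mathbf n_h$ are i.i.d., with a known symmetric density on $[-\Delta,\Delta]$ whose distribution function is strictly increasing there.

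The adversary knows $\mathbf u$ and controls $t$ nodes, which report $\mathbf u+\mathbf n_a$. Its strategy is the joint law of the $\mathbf n_a$, which are independent of $\mathbf u$ and of the honest noises. A *pure* strategy is a point mass.

**Definition 1.** A *decoder* is a randomized map from finite lists of reports to an estimate $\hat{\mathbf u}$ or a rejection. We require three properties:

- It ignores the order of the reports.
- It commutes with translations.
- It accepts whenever $R(\underline y)\le2\Delta$, that is, whenever all the reports could be honest.

The *threshold decoders* of [1] accept if and only if $R(\underline y)\le\eta\Delta$, for some $\eta\ge2$, and output $\mathrm{mid}(\underline y)$. They satisfy Definition 1. By the second property, the law of $\mathbf u$ plays no role.

Let $\mathsf{PA}$ be the probability of acceptance, and let $\mathsf{MSE}$ be the mean of $(\hat{\mathbf u}-\mathbf u)^2$ given acceptance. The DC commits to a decoder. The adversary, knowing $\ell$ and $t$, then maximizes $Q_{\mathsf{AD}}(\mathsf{MSE},\mathsf{PA})$ over strategies with $\mathsf{PA}>0$. The function $Q_{\mathsf{AD}}$ is strictly increasing in both arguments. The DC's utility $Q_{\mathsf{DC}}$ is non-increasing in $\mathsf{MSE}$ and non-decreasing in $\mathsf{PA}$.

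**Definition 2.** A decoder is *fully live at* $(\ell,t)$ if a best response exists and every best response has $\mathsf{PA}=1$. All best responses then have the same error, denoted $M(\ell,t)$.

**Definition 3.** For $\gamma\ge0$, the adversary is *$\gamma$-cautious* if $Q_{\mathsf{AD}}(m,\alpha)\le Q_{\mathsf{AD}}(m\alpha^\gamma,1)$ for all $m$ and all $0<\alpha\le1$.

Every adversary is $0$-cautious, and a $\gamma$-cautious adversary is $\gamma'$-cautious for all $\gamma'<\gamma$. The main example is $Q_\gamma(m,\alpha)=m\alpha^\gamma$ with $\gamma>0$. It is equivalent to the utility $\log\mathsf{MSE}+\gamma\log\mathsf{PA}$ used in the examples of [1].

## III. Main Results

### A. Fundamental Results

Let $\mathbf A=\Delta+\min_h\mathbf n_h$ be the gap between the lowest honest noise and the edge of the support. Define $q_\ell(s)\in[0,2\Delta]$ by $\Pr(\mathbf A\ge q_\ell(s))=s$. For $0\le\gamma\le1$, put
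$$
W_\ell=\sup_{0<\alpha\le1}\alpha^\gamma q_\ell(\alpha)^2,\qquad
\Gamma_\ell=\sup_{0<\alpha\le1}\alpha^{\gamma-1}\int_0^\alpha q_\ell(s)^2\,ds. \tag{1}
$$
For $\gamma>1$, use the values at $\gamma=1$. Both sequences are positive, non-increasing in $\ell$, and at most $4\Delta^2$.

> **Algorithm 1: The Census Decoder**
>
> **Parameters:** positive non-increasing sequences $(\tau_n)$ and $(\sigma_n)$.
>
> 1. Set $n=\max\{d(\underline y)-1,1\}$.
> 2. If $R(\underline y)\le2\Delta$, output $\mathrm{mid}(\underline y)+\boldsymbol\xi\sigma_n$.
> 3. If $2\Delta<R(\underline y)\le2\Delta+\tau_n$, output $\mathrm{mid}(\underline y)$.
> 4. Otherwise, reject.

**Theorem 1.** *Let the adversary be $\gamma$-cautious, with $0\le\gamma\le1$. Algorithm 1 with $\tau_n=2\sqrt{\Gamma_n}$ and $\sigma_n^2=6\Gamma_n$ is fully live at every $(\ell,t)$. Its error $M(\ell,t)$ is the same for all $t\ge1$, and is at most $9\Gamma_\ell$.*

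The proof is in Section IV. The decoder uses neither $\ell$, nor $t$, nor $Q_{\mathsf{DC}}$.

**Corollary 1.** *Under this decoder, replacing an adversarial node by an honest node never lowers the DC's equilibrium utility. In particular, with $\gamma=0$, every utility pair is proper.*

*Proof.* At $(\ell,t)$, the adversary can simulate one honest node and play a best response for $(\ell+1,t-1)$ with its other nodes. This strategy has $\mathsf{PA}=1$, so $M(\ell+1,t-1)\le M(\ell,t)$. Both equilibria have $\mathsf{PA}=1$. ∎

For the converse, let $U(\ell,t)$ be the supremum of $Q_\gamma$ over the adversary's strategies. Every best response has $\mathsf{MSE}\ge U(\ell,t)$, whether or not the decoder is fully live.

**Theorem 2.** *Let $Q_{\mathsf{AD}}=Q_\gamma$. For every decoder:*

*(a) $U(\ell,t)\ge W_\ell/4$ whenever $t\ge\ell$.*

*(b) If $\gamma\le1$, then $\sqrt{U(\ell,t)}+\sqrt{U(t,\ell)}\ge\sqrt{W_\ell}$ for all $\ell,t\ge1$.*

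*Moreover:*

*(c) $\Gamma_\ell\le W_\ell/(1-\gamma)$ if $\gamma<1$. If the noise density is log-concave, then $\Gamma_\ell\le7W_\ell$ for every $\gamma$.*

The proof is in Section V.

**Remark 1.** Part (a) also covers decoders designed for the true $(\ell,t)$. Hence, when $t\ge\ell$, Theorem 1 is optimal within an absolute constant for log-concave noise. For arbitrary noise and $\gamma<1$, it is optimal within $36/(1-\gamma)$. If $\Pr(\mathbf n_h\le\theta-\Delta)\asymp\theta^k$ as $\theta\downarrow0$, then for fixed $\gamma>0$ we have $W_\ell\asymp\ell^{-2/k}$.

### B. Analytical Results

In this subsection the honest noise is uniform. Let
$$
G(x)=\mathbb E(x+\boldsymbol\zeta/2)^2=x^2+x+\tfrac12,\qquad
\kappa=\max_{x>0}\frac{x^2}{e^x-1}=0.6476\ldots
$$
For $0<\gamma\le1$, the function $e^{-\gamma x}G(x)$ has a unique maximizer on $x\ge0$, namely the positive root of $\gamma G(x)=2x+1$:
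$$
x_\gamma=\frac{1+\sqrt{1-\gamma^2/4}}{\gamma}-\frac12 .
$$
Write $\omega(\gamma)=e^{-\gamma x_\gamma}G(x_\gamma)$, and define
$$
\beta(\gamma)=\begin{cases}\max\{\omega(\gamma),\ \kappa/\gamma^2\},&0<\gamma\le1,\\[4pt]
\displaystyle\max_{x\ge0}\frac{G(x)}{1+\gamma(e^x-1)},&\gamma\ge1.\end{cases} \tag{2}
$$
Both cases give $\beta(1)=(2+\sqrt3)e^{-(1+\sqrt3)/2}=0.952\ldots$

> **Algorithm 2: The Bracket Decoder**
>
> **Parameter:** $b>0$.
>
> 1. Set $n=\max\{d(\underline y)-2,1\}$.
> 2. If $R(\underline y)<2\Delta$, output $\mathrm{mid}(\underline y)$.
> 3. If $R(\underline y)=2\Delta$, output $\mathrm{mid}(\underline y)+2\Delta\sqrt b\,\boldsymbol\xi/n$.
> 4. Otherwise, reject.

**Theorem 3.** *Let the adversary be $\gamma$-cautious, with $\gamma>0$, and let $b>\beta(\gamma)$. For all $\ell\ge1$ and $t\ge2$, Algorithm 2 is fully live and $M(\ell,t)=4b\Delta^2/\ell^2$. Reporting the two values $\mathbf u\pm\Delta$ is a best response.*

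The proof is in Section VI.

For a decoder $D$, let $M_D(\ell)=\sup_{t\ge2}M(\ell,t)$ if $D$ is fully live at all these $(\ell,t)$, and let $M_D(\ell)=\infty$ otherwise. Define
$$
C_{\rm known}=\liminf_{\ell\to\infty}\,\inf_D\frac{\ell^2M_D(\ell)}{4\Delta^2},\qquad
C_{\rm unknown}=\inf_D\,\liminf_{\ell\to\infty}\frac{\ell^2M_D(\ell)}{4\Delta^2}.
$$
The decoder may depend on $\ell$ only in the first, so $C_{\rm known}\le C_{\rm unknown}$.

**Theorem 4.** *Let $Q_{\mathsf{AD}}=Q_\gamma$.*

*(a) If $\gamma\ge1$, then $C_{\rm known}=C_{\rm unknown}=\beta(\gamma)$.*

*(b) As $\gamma\to0$, we have $\gamma^2C_{\rm known}\to e^{-2}$ and $\gamma^2C_{\rm unknown}\to4e^{-2}$.*

*(c) If $\gamma<1$, then $\beta(\gamma)/1.52\le C_{\rm unknown}\le\beta(\gamma)$.*

The proof is in Section VII. The decoders behind the upper bounds on $C_{\rm unknown}$ satisfy those bounds at every $\ell\ge1$.

**Theorem 5.** *Let $Q_{\mathsf{AD}}=Q_\gamma$ with $\gamma\le1$. Best responses to threshold decoders satisfy the following.*

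*(a) For every $\ell$, $\mathsf{MSE}\ge(\eta-2)^2\Delta^2/4$.*

*(b) If $\eta=2$, then $\mathsf{PA}\to e^{-x_\gamma}\le e^{1-2/\gamma}$ as $\ell\to\infty$.*

*(c) For every sequence of thresholds $\eta_\ell$, $\ \liminf_\ell\ell^2\,\mathsf{MSE}/(4\Delta^2)\ge G(x_\gamma)>3.9\,\beta(\gamma)$.*

The proof is in Section VIII. A fixed threshold thus has either an error floor or a limiting liveness exponentially small in $1/\gamma$. By (c), for large $\ell$, Algorithm 2 with $b$ near $\beta(\gamma)$ is at least as good as the equilibrium of [1] for every $Q_{\mathsf{DC}}$.

**Example 1.** Consider the two cases of [1, Example 1], which have $20$ nodes and $\Delta=1$. The table lists $(\mathsf{PA},\mathsf{MSE})$.

| | $\gamma$ | Reported in [1] for $\ell=1$ | Algorithm 2, $1\le\ell\le18$ |
|---|---|---|---|
| Case 1 | $0.7$ | $(0.657,\ 7.68)$ | $(1,\ 6.48/\ell^2)$ with $b=1.62$ |
| Case 2 | $0.25$ | $(0.177,\ 4.454)$ | $(1,\ 41.6/\ell^2)$ with $b=10.4$ |

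Case 2, where $Q_{\mathsf{DC}}=50\,\mathsf{PA}-\mathsf{MSE}$, is the improper pair of [1]. The DC's utility at $\ell=1$ rises from $4.4$ to $8.4$, and it now increases with $\ell$.

**Remark 2.** Both algorithms rely on the DC's commitment, since it would rather omit the premium once the reports have arrived. Algorithm 2 also relies on the adversary's exact knowledge of $\mathbf u$, which is part of the model of [1].

## IV. Proof of Theorem 1

In all proofs we take $\Delta=1$ and, unless stated otherwise, $\mathbf u=0$. For a strategy, write $\alpha=\mathsf{PA}$ and $V=\mathbb E[\hat{\mathbf u}^2;\text{accept}]$, so that $\mathsf{MSE}=V/\alpha$. Both $\alpha$ and $V$ are linear under mixing. A pure strategy is *safe* if $\alpha=1$ and *risky* if $0<\alpha<1$.

Let $z'\le z$ be the extreme values of a pure strategy. The noise and all the specific decoders we analyze are symmetric under reflection. When analyzing them, we may therefore assume $z\ge|z'|$.

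**Lemma 1** (after [1, Claims 1 and 2]). *Let $\eta\ge2$. If $z-z'>\eta$, then $R>\eta$. Otherwise, $R\le\eta$ if and only if $\mathbf A\ge z+1-\eta$. Replacing every adversarial report by $z$ does not increase $R$ and does not decrease $|\mathrm{mid}|$. In particular, if $z=1+\theta$ with $\theta\ge0$, then $|\mathrm{mid}|\le(\mathbf A+\theta)/2$.*

The proof is in Appendix A. The next lemma certifies full liveness. Let $\varphi(\alpha)=\alpha^{1-\gamma}$ for $\gamma<1$, and $\varphi(\alpha)=\gamma-(\gamma-1)\alpha$ for $\gamma\ge1$.

**Lemma 2.** *Let the adversary be $\gamma$-cautious. Suppose that $V$ attains a maximum $m>0$ over safe strategies, and that every risky strategy has $V<m\varphi(\alpha)$. Then the decoder is fully live, with error $m$.*

*Proof.* The function $\varphi$ is non-negative and concave, $\varphi(1)=1$, and $\varphi(\alpha)\le\alpha^{1-\gamma}$. Every pure strategy has $V\le m\varphi(\alpha)$. Consider a mixture with $0<\alpha<1$.

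If risky strategies have positive mass, Jensen's inequality gives $V<m\alpha^{1-\gamma}$. The utility is then at most $Q_{\mathsf{AD}}(V\alpha^{\gamma-1},1)<Q_{\mathsf{AD}}(m,1)$. If they have no mass, then $\mathsf{MSE}\le m$ and $\alpha<1$, so the utility is again below $Q_{\mathsf{AD}}(m,1)$. Among mixtures with $\alpha=1$, the largest error is $m$. ∎

**Lemma 3.** *For Algorithm 1 with any admissible parameters, $V$ attains a maximum $m_\ell$ over safe strategies. It is independent of $t\ge1$, and*
$$
\sigma_\ell^2\le m_\ell\le\sigma_\ell^2+\max\{\mathbb E(\mathbf A+\tau_\ell)^2/4,\ \mathbb E\mathbf A^2/2\}.
$$

*Proof.* A pure strategy with $j$ distinct values gives $n=\ell+j-1\ge\ell$ almost surely. If it is safe, then $z\le1+\tau_n\le1+\tau_\ell$ by Lemma 1, and
$$
V=\mathbb E\,\mathrm{mid}^2+\sigma_n^2\Pr(R\le2).
$$
Replacing all its reports by $z$ makes $n=\ell$, keeps the strategy safe, and decreases neither term. So it suffices to maximize over a single value $z\in[0,1+\tau_\ell]$, on which $V$ is continuous.

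The choice $z=0$ gives the lower bound. If $z\ge1$, then $|\mathrm{mid}|\le(\mathbf A+\tau_\ell)/2$. If $z<1$, then $-\mathbf B/2\le\mathrm{mid}\le\mathbf A/2$, where $\mathbf B=1-\max_h\mathbf n_h$ has the law of $\mathbf A$. These give the upper bound. ∎

Now we prove Theorem 1. For $t=0$ the reports are always accepted, so let $t\ge1$. Among events of a given probability, the integral of $\mathbf A^2$ is largest on an upper tail. Hence, by (1), every event $\mathcal E$ satisfies
$$
\mathbb E[\mathbf A^2;\mathcal E]\le\Gamma_\ell\Pr(\mathcal E)^{1-\gamma}. \tag{3}
$$
In particular $\mathbb E\mathbf A^2\le\Gamma_\ell$, and Lemma 3 gives $6\Gamma_\ell\le m_\ell\le(6+\frac94)\Gamma_\ell$.

Consider a risky strategy, and write $z=1+\theta$. By Lemma 1, $\theta>\tau_n$ and the acceptance event is $\mathcal E=\{\mathbf A\ge\theta-\tau_n\}$. On $\mathcal E$,
$$
|\mathrm{mid}|\le\frac{\mathbf A+\theta}{2}\le\mathbf A+\frac{\tau_n}2\le\mathbf A+\sqrt{\Gamma_\ell}.
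$$
Minkowski's inequality, (3) and $\alpha\le\alpha^{1-\gamma}$ give $\mathbb E[\mathrm{mid}^2;\mathcal E]\le4\Gamma_\ell\alpha^{1-\gamma}$.

The premium is paid only if $\mathbf A\ge\theta>\tau_n$, and then $\sigma_n^2=\frac32\tau_n^2\le\frac32\mathbf A^2$. This holds however much the adversary has inflated $n$. By (3), the premium contributes at most $\frac32\Gamma_\ell\alpha^{1-\gamma}$ to $V$. Therefore
$$
V\le\tfrac{11}2\,\Gamma_\ell\,\alpha^{1-\gamma}<m_\ell\,\varphi(\alpha),
$$
and Lemma 2 completes the proof. ∎

## V. Proof of Theorem 2

Fix $\theta\in[0,2)$, and let $p=\Pr(\mathbf A\ge\theta)$. Then $W_\ell=\sup_\theta\theta^2p^{\min\{\gamma,1\}}$. Let $\mathbf x_i$ and $\mathbf x_i'$ be independent copies of the honest noise.

### A. Proof of (b)

Consider the list
$$
\mathbf x_1,\dots,\mathbf x_\ell,\ \theta+\mathbf x_1',\dots,\theta+\mathbf x_t' .
$$
It arises in two scenarios. In the first, $\mathbf u=0$ and the first $\ell$ nodes are honest. In the second, $\mathbf u=\theta$ and the last $t$ nodes are honest.

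The acceptance probability $\alpha$ is the same in both. With probability $p$, all reports lie in $[\theta-1,\theta+1]$, so $\alpha\ge p$. Minkowski's inequality, conditional on acceptance, gives $\sqrt{\mathsf{MSE}_1}+\sqrt{\mathsf{MSE}_2}\ge\theta$. Multiply by $\alpha^{\gamma/2}$ and take the supremum over $\theta$.

### B. Proof of (a)

Use the list consisting of $\mathbf x_1,\dots,\mathbf x_\ell$, of $\theta+\mathbf x'_1,\dots,\theta+\mathbf x'_\ell$, and of $t-\ell$ copies of $\theta/2$. Both scenarios are now instances of the game $(\ell,t)$. For $\gamma\le1$, the previous argument gives $2\sqrt{U(\ell,t)}\ge\sqrt{W_\ell}$.

For $\gamma>1$, let the adversary in each scenario condition its $\ell$ simulated reports to lie in $[\theta-1,1]$. All reports are then within $1$ of $\mathbf u$, so $\mathsf{PA}=1$. Let $P$ be the law of the list when both samples are conditioned in this way. In each scenario, the law of the list is at least $pP$. Hence
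$$
2U(\ell,t)\ge p\,\mathbb E_P[\hat{\mathbf u}^2+(\hat{\mathbf u}-\theta)^2]\ge p\,\theta^2/2 .
$$

### C. Proof of (c)

We may assume $\gamma\le1$. Integrating $q_\ell(s)^2\le W_\ell s^{-\gamma}$ gives the first bound.

A log-concave density has a log-concave survival function. In that case $\theta\mapsto-\log\Pr(\mathbf A\ge\theta)$ is convex. Its inverse $r(y)=q_\ell(e^{-y})$ is therefore concave and increasing, with $r(0)=0$. It follows that $r(y+\boldsymbol\zeta)\le r(y+1)\max\{1,\boldsymbol\zeta\}$. For $\alpha=e^{-y}$,
$$
\alpha^{\gamma-1}\int_0^\alpha q_\ell(s)^2ds=e^{-\gamma y}\,\mathbb E\,r(y+\boldsymbol\zeta)^2\le e^{-\gamma y}r(y+1)^2\Big(1+\frac4e\Big)\le(e+4)W_\ell .
$$
Since $e+4<7$, the proof is complete. ∎

## VI. Proof of Theorem 3

From now on the noise is uniform. A tilde denotes a squared error multiplied by $\ell^2/4$. The scaled gap $\mathbf a=\ell\mathbf A/2$ has $\Pr(\mathbf a\ge x)=(1-x/\ell)_+^\ell\le e^{-x}$. It converges to $\boldsymbol\zeta$ in law and in all moments.

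**Lemma 4.** *Consider the threshold decoder with parameter $\eta$.*

*(i) A pure strategy with $z\le1$ has $\mathbb E\,\mathrm{mid}^2\le\mathbb E\mathbf A^2/4$. The right side equals the error of the midrange of the honest reports alone.*

*(ii) For every pure strategy with $\alpha>0$, some single value $\eta-1+\theta$, with $\theta\in[0,2)$, has the same $\alpha$ and at least the same error.*

*(iii) This single value has $\alpha=(1-\theta/2)^\ell$. Given acceptance, its midrange has the law of $(\eta-2)/2+\theta+(1-\theta/2)\mathbf A/2$. If $\alpha=e^{-x}$, then $\ell\theta/2\le x$ and*
$$
\widetilde{\mathsf{MSE}}\le G\big(x+\ell(\eta-2)/4\big).
$$

The proof is in Appendix B.

Consider a pure strategy against Algorithm 2 with $\alpha=e^{-x}>0$. There are two cases.

- If $z-z'<2$, then $R=2$ has probability zero. Lemma 4 with $\eta=2$ gives $\widetilde{\mathsf{MSE}}\le G(x)$.
- If $z-z'=2$, write $z=1+\theta$. Acceptance means $\mathbf A\ge\theta$, and then $\mathrm{mid}=\theta$. Since $n\ge\ell$, we get $\widetilde{\mathsf{MSE}}\le b+x^2$.

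By (2), $b>G(0)$. So safe strategies have $\widetilde V\le b$, with equality for the strategy that reports only $\pm1$. By Lemma 2, it remains to show that
$$
\max\{G(x),\ b+x^2\}<b\,e^x\varphi(e^{-x})\qquad\text{for all }x>0 .
$$

For $\gamma\le1$, the right side is $be^{\gamma x}$. It exceeds $G(x)$ because $b>\omega(\gamma)$. It exceeds $b+x^2$ because $b>\kappa/\gamma^2$.

For $\gamma\ge1$, the right side is $b+b\gamma(e^x-1)$. It exceeds $G(x)$ by (2). Since $1+\gamma(e^x-1)\le\gamma e^x$, we have $b\gamma>\beta(1)>\kappa$. So it also exceeds $b+x^2$. ∎

## VII. Proof of Theorem 4

### A. Lower Bounds

A general decoder could try to identify the adversarial extreme by looking at the other reports. The next lemma shows that a growing number of Sybil nodes prevents this.

**Lemma 5.** *Fix $x\ge0$, and let $\ell\to\infty$ and $t\to\infty$. Against any sequence of decoders, the adversary has strategies with $\liminf\alpha\ge e^{-x}$ and $\liminf\widetilde V\ge e^{-x}G(x)$.*

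The proof is in Appendix C.

Let $\gamma\ge1$, and let a decoder be fully live at $(\ell,t)$ with error $m$. Mix a best response with any strategy $(\alpha,V)$, giving the latter weight $s$. Then
$$
\big((1-s)m+sV\big)(1-s+s\alpha)^{\gamma-1}\le m .
$$
Differentiating at $s=0$ gives $V\le m(\gamma-(\gamma-1)\alpha)$. By Lemma 5,
$$
C_{\rm known}\ge\frac{e^{-x}G(x)}{\gamma-(\gamma-1)e^{-x}}=\frac{G(x)}{1+\gamma(e^x-1)}\qquad\text{for all }x\ge0 .
$$
Together with Theorem 3, this proves (a).

Now let $\gamma<1$. Since $V\alpha^{\gamma-1}\ge V$, Lemma 5 gives $C_{\rm known}\ge\beta(1)$. The choice $\theta=4/(\gamma\ell)$ shows that $\liminf\widetilde W_\ell\ge4e^{-2}/\gamma^2$. Theorem 2(a) then gives $C_{\rm known}\ge e^{-2}/\gamma^2$.

Next fix one decoder with $\liminf\ell^2M_D(\ell)<\infty$. Let $\bar U(\ell)=\sup_{t\ge2}U(\ell,t)\le M_D(\ell)$. Simulating an honest node shows that $U(\ell+1,t)\le U(\ell,t+1)$. So $\bar U$ is non-increasing, and hence tends to $0$. Letting $t\to\infty$ in Theorem 2(b) gives $\bar U(\ell)\ge W_\ell$ for all $\ell\ge2$. Thus
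$$
C_{\rm unknown}\ge\max\{\beta(1),\ 4e^{-2}/\gamma^2\}. \tag{4}
$$

The two terms of (4) are equal at $\gamma_0=0.754\ldots$ The function $\omega$ is decreasing, whereas
$$
\gamma^2\omega(\gamma)=\max_{y\ge0}e^{-y}(y^2+\gamma y+\gamma^2/2) \tag{5}
$$
is increasing. So the ratio of $\omega(\gamma)$ to the right side of (4) is at most $\omega(\gamma_0)/\beta(1)<1.441/0.952<1.52$. Also $\kappa<1.2\cdot4e^{-2}$. Together with Theorem 3, this proves (c).

### B. Upper Bound in (b) for Unknown $\ell$

Let $\gamma<1$, $\tau=\gamma^{-1/2}$ and $b=e^{\gamma\tau/2}\omega(\gamma)/(1-\gamma)$. Run Algorithm 1 with $\tau_n=2\tau/n$ and $\sigma_n^2=4b/n^2$. Lemma 3 gives
$$
b\le\widetilde m_\ell\le b+G(\tau/2)+1\qquad\text{for every }\ell .
$$
By (5), the right side is $(1+o(1))\,4e^{-2}/\gamma^2$ as $\gamma\to0$.

Consider a risky strategy with $z=1+\theta$ and $\alpha=e^{-x}$, and put $r=\ell/n\le1$. By Lemma 4, the midrange contributes at most $G(x+\tau/2)$ to $\widetilde{\mathsf{MSE}}$. Since $\theta>\tau_n$, the conditional probability of the premium is
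$$
\Pr(\mathbf A\ge\theta\mid\mathbf A\ge\theta-\tau_n)\le(1-\tau_n/2)_+^\ell\le e^{-\tau r}.
$$
The premium therefore contributes at most $br^2e^{-\tau r}<b/\tau^2=\gamma b$. Hence
$$
\alpha^\gamma\,\widetilde{\mathsf{MSE}}<e^{\gamma\tau/2}\omega(\gamma)+\gamma b=b .
$$
By Lemma 2, the decoder is fully live with error $m_\ell$.

### C. Upper Bound in (b) for Known $\ell$

Fix $0<\delta<1/2$, and let $\lambda=1-2\delta$ and $\ell\ge1/\delta$. Choose any
$$
b>\max\big\{\tfrac12,\ \delta^{-\gamma}e^{\sqrt2\gamma/\delta}(e\gamma\lambda)^{-2}\big\}.
$$
The decoder has two branches.

1. Suppose that $d(\underline y)=\ell+2$ and exactly one pair of values is at distance $2$. Discard that pair, and output the midrange of the rest plus $\boldsymbol\xi\sigma$, where $\sigma^2=4b/\ell^2-\mathbb E\mathbf A^2/4>0$.
2. Otherwise, accept with probability $\exp(-\lambda\ell(R-2)_+/2)$ and output $\mathrm{mid}(\underline y)$.

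A pure strategy consisting of exactly two values at distance $2$ is safe and has $\widetilde V=b$. Every other pure strategy almost surely leads to the second branch. If it has $z\le1$, it is safe and $\widetilde V\le1/2$ by Lemma 4(i).

Otherwise, write $z=1+2x/\ell$ with $x>0$, and let $a'=\ell(z'+1)/2$. Given $\mathbf a=a$, the acceptance probability is
$$
\pi(a)=\exp\big(-\lambda(x-\min\{a,a'\})_+\big).
$$
The function $\pi(a)e^{-\lambda a}$ is non-increasing and at most $e^{-\lambda x}$. The density of $\mathbf a$ is $\rho(a)=(1-a/\ell)_+^{\ell-1}$, and $\rho(a)e^{(1-\delta)a}$ is non-increasing and at most $1$.

Thus $\pi(a)\rho(a)e^{\delta a}$ is non-increasing and at most $e^{-\lambda x}$. The bound gives $\alpha\le e^{-\lambda x}/\delta$. The monotonicity shows that, given acceptance, $\mathbf a$ is stochastically dominated by $\boldsymbol\zeta/\delta$. By Lemma 1 and Minkowski's inequality,
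$$
\alpha^\gamma\,\widetilde{\mathsf{MSE}}\le\delta^{-\gamma}e^{-\gamma\lambda x}\,\frac{(x+\sqrt2/\delta)^2}{4}<b,
$$
where we used $\max_{y\ge0}y^2e^{-cy}=4/(ec)^2$.

By Lemma 2, $C_{\rm known}\le b$. Letting $\gamma\to0$ and then $\delta\to0$ gives $\limsup\gamma^2C_{\rm known}\le e^{-2}$. This completes the proof of (b). ∎

## VIII. Proof of Theorem 5

The single value $\eta-1$ is safe and has error at least $(\eta-2)^2/4$. A best response cannot have a smaller error, which proves (a).

Let $U$ be the maximum utility over the single values $\eta-1+\theta$. By Lemma 4, every pure strategy has $V\le U\alpha^{1-\gamma}$. By Jensen's inequality, no mixture has utility above $U$. A best response puts no mass on $\alpha=0$, since removing that mass raises $\mathsf{PA}$ and keeps $\mathsf{MSE}$. It therefore mixes only pure strategies of utility $U$. Its $\mathsf{PA}$ and $\mathsf{MSE}$ are weighted averages of those of maximizing values $\theta$, so it suffices to treat such values.

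For (b), parametrize $\theta$ by $\alpha=e^{-x}$. By Lemma 4(iii), the scaled utility is at most $e^{-\gamma x}G(x)$, and it converges to this function uniformly on bounded intervals. The limit vanishes at infinity and has the unique maximizer $x_\gamma$. So the maximizers converge to $x_\gamma$, and $x_\gamma\ge2/\gamma-1$.

For (c), Lemma 4(iii) gives $\widetilde{\mathsf{MSE}}=\mathbb E\mathbf w^2$, where
$$
\mathbf w=s_\ell+(1-\theta/2)\,\mathbf a/2,\qquad s_\ell=\frac\ell2\Big(\frac{\eta_\ell-2}2+\theta\Big).
$$
At a maximizer, the right derivative of $(1-\theta/2)^{\gamma\ell}\,\mathbb E\mathbf w^2$ is non-positive. That is,
$$
(2-\theta)\,\mathbb E[\mathbf w(1-\mathbf A/4)]\le\gamma\,\mathbb E\mathbf w^2 .
$$
Take any subsequence along which $\mathbb E\mathbf w^2$ has a finite limit. Passing to a further subsequence, we have $s_\ell\to s\ge0$ and $\theta\to0$. In the limit, $2s+1\le\gamma G(s)$, which forces $s\ge x_\gamma$. So the limit of $\mathbb E\mathbf w^2$ is $G(s)\ge G(x_\gamma)$.

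Finally, $\gamma x_\gamma\ge(1+\sqrt3)/2$ and $\gamma^2G(x_\gamma)=\gamma(2x_\gamma+1)\ge2+\sqrt3$. Hence
$$
\frac{G(x_\gamma)}{\beta(\gamma)}=\min\Big\{e^{\gamma x_\gamma},\ \frac{\gamma^2G(x_\gamma)}\kappa\Big\}>3.9 .\qquad∎
$$

## Appendix A: Proof of Lemma 1

The first claim is immediate, so suppose $z-z'\le\eta$. If $z<1$, all reports lie in $[-1,1]$, and both conditions of the second claim hold. If $z\ge1$, then $z$ is the largest report, so $R\le\eta$ if and only if $z-(\mathbf A-1)\le\eta$.

The replacement keeps the largest report and does not lower the smallest, so $R$ does not increase. If the smallest report changes, it was $z'$. In that case $2\,\mathrm{mid}\ge z+z'\ge0$ before the replacement, so $|\mathrm{mid}|$ increases. For $z=1+\theta\ge1$, the midrange after the replacement is $(\mathbf A+\theta)/2$. ∎

## Appendix B: Proof of Lemma 4

Part (i) is proved in [1]; we include a short argument. For $\ell$ uniform points in an interval of length $L$, each end gap has second moment $2L^2/((\ell+1)(\ell+2))$. The product of the two gaps has mean half of that. Thus $\mathbb E(\mathbf A-\mathbf B)^2=\mathbb E\mathbf A^2$, and the honest midrange $(\mathbf A-\mathbf B)/2$ has error $\mathbb E\mathbf A^2/4$.

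By Lemma 1, it suffices to consider a single value $z\in[0,1]$. It changes the midrange only if all honest reports lie on one side of it. Given that they all lie below $z$, they are uniform on $[-1,z]$, with end gaps $\mathbf A$ and $\mathbf B'$. Adding $z$ changes $2\,\mathrm{mid}$ from $z-1+\mathbf A-\mathbf B'$ to $z-1+\mathbf A$. By the identity above, the conditional second moment changes by $2(z-1)$ times the conditional mean of $\mathbf A$, which is non-positive. The other side is symmetric.

For (ii), apply Lemma 1. All single values $z\in[0,\eta-1]$ are safe. By (i), and by monotonicity of $(\mathbf A+z-1)^2$ for $z\ge1$, their error is largest at $z=\eta-1$.

For (iii), acceptance means $\mathbf A\ge\theta$. Given this event, $\mathbf A$ has the unconditional law of $\theta+(1-\theta/2)\mathbf A$, and $\mathrm{mid}=(\eta-2+\theta+\mathbf A)/2$. The bounds follow from $1-\theta/2\le e^{-\theta/2}$ and the stochastic domination of $\mathbf a$ by $\boldsymbol\zeta$. ∎

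## Appendix C: Proof of Lemma 5

Let $\theta=2x/\ell$, $k=\min\{t-2,\lfloor\sqrt\ell\rfloor\}$ and $n=\ell+k+1$. Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. uniform on $[-1,1+\theta]$. The *ideal list* consists of the value $1+\theta$, of $t-k-1$ copies of $\mathbf x_1$, and of $\mathbf x_2,\dots,\mathbf x_n$. It has $\ell+t$ entries.

**Step 1: The adversary can nearly produce the ideal list.** Let $\mathbf j$ be the number of $i\ge2$ with $\mathbf x_i>1$. The adversary samples $\mathbf x_1$ and $\mathbf j$. If $\mathbf j\le k$, it sends:

- the value $1+\theta$ and the copies of $\mathbf x_1$;
- $\mathbf j$ independent uniform points of $[1,1+\theta]$;
- $k-\mathbf j$ independent uniform points of $[-1,1]$.

The honest nodes supply the other $\ell$ uniform points of $[-1,1]$. If $\mathbf j>k$, the adversary sends zeros. The resulting unordered list is within total variation $\Pr(\mathbf j>k)\le2x/k$ of the ideal list.

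**Step 2: The ideal list is nearly symmetric.** Condition on $\mathbf x_1$ not being the smallest $\mathbf x_i$. This costs $1/n$ in total variation and leaves the law of $\mathbf A'=1+\min_i\mathbf x_i$ unchanged.

Given $\mathbf A'$, the list now consists of the endpoints $\mathbf A'-1$ and $1+\theta$, together with $n-1$ i.i.d. uniform points between them, one of which has multiplicity $t-k-1$. So it equals $\boldsymbol\mu+\underline{\mathbf z}$, where $\boldsymbol\mu=(\mathbf A'+\theta)/2$ and the law of $\underline{\mathbf z}$ given $\mathbf A'$ is invariant under negation.

Let the adversary negate all its noises with probability $1/2$. The actual list is then within total variation $\varepsilon=2x/k+1/n\to0$ of $\boldsymbol\xi\boldsymbol\mu+\underline{\mathbf z}$.

**Step 3: No estimator beats the midrange on this list.** On $\{\mathbf A'\ge\theta\}$ the range is at most $2$, so the list is accepted. The decoder commutes with translations. Its output is therefore distributed as $\boldsymbol\xi\boldsymbol\mu+\boldsymbol\psi$, where $\boldsymbol\psi$ is its output on $\underline{\mathbf z}$, and $\boldsymbol\xi$ is independent of $(\mathbf A',\boldsymbol\psi)$.

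For all real $\mu,\psi$ and all $K>0$,
$$
\min\{(\psi+\mu)^2,2K\}+\min\{(\psi-\mu)^2,2K\}\ge2\min\{\mu^2,K\}.
$$
Apply this to the scaled errors, and pass to the actual list. We obtain
$$
\alpha\ge\Pr(\mathbf A'\ge\theta)-\varepsilon,\qquad
\widetilde V\ge\mathbb E\big[\min\{(\ell\boldsymbol\mu/2)^2,K\};\ \mathbf A'\ge\theta\big]-2K\varepsilon .
$$
Since $n/\ell\to1$, the variable $\ell\mathbf A'/2$ converges in law to $\boldsymbol\zeta$. Let $\ell,t\to\infty$ and then $K\to\infty$. This gives $\liminf\alpha\ge e^{-x}$ and
$$
\liminf\widetilde V\ge\mathbb E\big[(\boldsymbol\zeta+x)^2/4;\ \boldsymbol\zeta\ge x\big]=e^{-x}G(x).\qquad∎
$$
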